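# Sharp Sample Complexity of Covariance-Based Causal Identification with Temporal Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Changes in noise variances across time and environments can orient the edges of a linear causal model. Rathod et al. (2026) proposed two limits for second-order methods in this setting. One is a window of $\lceil d/r\rceil$ steps when each step shifts $r$ of the $d$ variances. The other is $\Omega(d\log d\,(1+\frac3{\nu-4}))$ samples under Student's $t_\nu$ noise with $\nu>4$. We replace both by sharp results. For bounded-degree graphs, we determine up to constant factors the minimax sample size of estimators that see only sample covariances, for every $\nu>2$ and every dimension. If Gaussian data need $n$ samples, heavy tails cost only a constant factor when $n\le d$. When $n>d$, the factor is $\min\{1+\frac3{\nu-4},\log(en/d)\}$ for $\nu\ge4$ and $(n/d)^{(4-\nu)/(2\nu-4)}$ for $2<\nu<4$. For $\nu<2$, no sample size suffices once $n/d$ is large. We also show that, with a fixed baseline, the shortest identifying window is $\lceil\tau/r\rceil$, where $\tau$ is the vertex cover number of the graph's transitive reduction.

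## 1 Introduction

One covariance matrix is compatible with many directed acyclic graphs (DAGs). Several covariance matrices, generated by the same mechanism with different noise variances, can single out one graph. This raises two questions: how much heterogeneity is needed, and how much data?

Rathod et al. (2026) study both for multivariate Student's $t$ noise. Their Theorem 4.2 derives the window bound from the rank of an aggregated Hessian. Their Theorem 4.5 derives the sample bound from a large-sample normal approximation to the sample covariance. It has no matching upper bound for graph recovery and does not cover $\nu\le4$.

Each argument overlooks a source of information. Acyclicity can identify a graph even when the aggregated Hessian is singular. Moreover, the largest observations enter the sample covariance through a matrix of low rank, whose effect can be removed without seeing the observations.

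This paper contributes the following.

- **Matching upper and lower bounds (Theorem 4.5).** Let $\beta$ be the edge strength, $\Delta$ the heterogeneity gap, and $n=\log d/(\beta^2\Delta^2)$. For bounded-degree, well-conditioned models and $\nu>2$, the minimax sample size of covariance-based recovery has the order of the solution $N$ of
$$N=n\Big(1+\int_1^{\max(1,N/d)}x^{4/\nu-2}\,dx\Big).$$
The order proposed by Rathod et al. is one regime of this formula. Breakdown occurs below two degrees of freedom, rather than at four.
- **An exact identifiability condition (Theorem 4.1).** The graph is identifiable exactly when each edge of its transitive reduction joins two nodes with non-proportional variance profiles. No faithfulness is assumed. This gives the optimal window for every graph.

To our knowledge, these are the first matching bounds for causal graph recovery from heavy-tailed sample covariances alone.

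## 2 Related Works

**Identification from heterogeneous variances.** Classical results compare the variance changes of all pairs of sources (Rigobon, 2003; Rothenhäusler et al., 2015). Montagna (2025) treats nonlinear mechanisms, and Milunovich (2026) characterizes partial identification in simultaneous equation systems. For DAGs, Gamella et al. (2022) describe the sparsest equivalent graphs under faithfulness and two further assumptions. Zou et al. (2026) allow hidden confounding but require linearly independent variance patterns. Like them, and like Ghoshal and Honorio (2018), we remove sinks recursively. Vertex covers of a different set, the covered edges, govern verification by hard interventions (Choo et al., 2022).

**Sample complexity and heavy tails.** Gao et al. (2022) obtain optimal rates for Gaussian DAGs with equal variances. When individual observations are available, normalizing them removes elliptical tails (Tyler, 1987; Lau and Ramachandran, 2025). A covariance-based estimator cannot do this. Table 1 compares the closest results.

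**Sources of the techniques.** Our upper bound follows the spirit of rank-sparsity incoherence (Chandrasekaran et al., 2011) and selects a resolvent by its trace, as in Srivastava and Vershynin (2013). Our lower bound divides a shift among independent summands, as in Stam (1959), and pairs opposite perturbations, as in Pfister (1981). The distribution theory of weighted Wishart matrices goes back to Khatri (1966).

*Table 1: Comparison with the closest results.*

| Work | Noise | Identifying condition | Sample size |
|---|---|---|---|
| Gamella et al. | Gaussian | Variance shifts, faithfulness | Consistency |
| Gao et al. | Gaussian | Equal variances | Matching bounds |
| Rathod et al. | $t_\nu$, $\nu>4$ | Full accumulated rank | Lower bound |
| This paper | $t_\nu$, $\nu>2$ | Necessary and sufficient | Matching bounds |

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry.

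### 3.1 Structural Equation Model

Let $d\ge2$ and $X=B^\top X+\epsilon$ in $\mathbb R^d$. The graph $G$ has an edge $i\to j$ when $B_{ij}\ne0$, and is acyclic. Put $L=I-B$.

An edge $i\to j$ is a *Hasse edge* if it is the only directed path from $i$ to $j$. These edges form the transitive reduction. Let $\tau(G)$ be the smallest size of a vertex set meeting all of them.

### 3.2 Regimes and Heavy-Tailed Noise

A *regime* $u\in[K]$ is a pair consisting of a time step and an environment. The matrix $B$ is common to all regimes, and
$$\epsilon=\sqrt Y\,D_u^{1/2}Z,\qquad D_u=\operatorname{diag}(\sigma^2_{1,u},\dots,\sigma^2_{d,u})\succ0 .$$
Here $Z\sim\mathcal N(0,I)$ and $Y\sim\nu/\chi^2_\nu$ are independent, with $Y=1$ when $\nu=\infty$. Thus $X\sim t_\nu(0,\Sigma_u)$, where
$$\Sigma_u^{-1}=LD_u^{-1}L^\top. \tag{1}$$
For $\nu>2$, the covariance is a known multiple of $\Sigma_u$.

We draw $N$ observations in each regime, all independent, and set $S_u=\sum_{i=1}^NX_{u,i}X_{u,i}^\top$. An estimator is *covariance-based* if it is a possibly randomized function of $S_1,\dots,S_K$.

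### 3.3 Identifiability Conditions

**Definition 3.1.** The *heterogeneity gap* of nodes $i,j$ is
$$\Delta_{ij}=\max_{u,u'}\Big|\log\frac{\sigma_{i,u}^2}{\sigma_{j,u}^2}-\log\frac{\sigma_{i,u'}^2}{\sigma_{j,u'}^2}\Big|.$$
The graph is *identifiable* if every acyclic linear model with the same $\Sigma_1,\dots,\Sigma_K$ has the same graph.

**Definition 3.2.** Let $s\ge1$, $M\ge3$, $2\le K\le d^8$ and $0<\beta,\Delta\le\frac12$. The class $\mathcal M$ consists of the models in which:

- every node has at most $s$ neighbours;
- every $\Sigma_u$ has its spectrum in $[1/M,M]$;
- $|B_{ij}|\ge\beta$ on every edge, and $\Delta_{ij}\ge\Delta$ on every Hasse edge.

Let $N_{\rm cov}$ be the least $N$ at which some covariance-based estimator recovers $G$ with probability at least $2/3$ throughout $\mathcal M$.

Fix $\nu_0>2$. Unless stated otherwise, $\nu\in[\nu_0,\infty]$, and the constants $c,C$ and those implicit in $\asymp$ depend only on $s,M,\nu_0$.

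By (1), each $\Sigma_u^{-1}$ has at most $q=s^2+1$ nonzero entries per row. If $\Sigma,\Sigma'$ have such inverses and spectra in $[c,C]$, then
$$\|\Sigma'^{-1}-\Sigma^{-1}\|\le 2q\,\|\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\|_{\max}\le C\|\Sigma-\Sigma'\|_{\max}. \tag{2}$$

**Definition 3.3.** With $p=4/\nu-1$, the *effective sample size* is
$$N_{\rm eff}=\frac N{\psi(N/d)},\qquad \psi(x)=1+\int_1^{\max(1,x)}w^{p-1}\,dw .$$

Since $p<1$, we have $x^p\le\psi(x)\le x$ for $x\ge1$. Splitting the integral at $x$ then gives
$$\psi(\lambda x)\le\psi(\lambda)\psi(x)\qquad(\lambda\ge1,\ x>0). \tag{3}$$
Also, $\psi(\lambda)/\lambda\to0$ as $\lambda\to\infty$ uniformly in $\nu\ge\nu_0$, and $\psi\le4$ when $\nu\ge6$.

## 4 Identifiability and Recovery under Insufficient Heterogeneity

Consider a window of $T$ steps, each with a baseline and at least one auxiliary environment. The auxiliary environments of step $t$ change only the variances in a set $I_t$ with $|I_t|\le r$. This is the rank-$r$ restriction. The sets need not be known to the observer.

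**Theorem 4.1.** *For any acyclic linear model:*

*(a) The graph is identifiable if and only if $\Delta_{ij}>0$ on every Hasse edge. In that case $B$ is also determined.*

*(b) Suppose $G$ has an edge and the baseline is constant in time. Identifiability requires $\bigcup_tI_t$ to meet every Hasse edge, and this suffices for generic changes on the sets $I_t$. The shortest identifying window is therefore*
$$T=\lceil\tau(G)/r\rceil .$$
*The shortest schedule that works for all DAGs has length $\lceil(d-1)/r\rceil$.*

Appendix A contains the proof. A complete DAG has $\tau=\lfloor d/2\rfloor$ and a star has $\tau=1$. If the baseline drifts generically, part (a) shows that two steps always suffice. Thus $T\ge\lceil d/r\rceil$ is necessary for the aggregated Hessian of Rathod et al. to be invertible, but not for second-order identification.

### 4.1 Finite-Sample Stability Analysis

The identification argument is stable, and errors do not accumulate along the graph. The next lemma is also proved in Appendix A.

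**Lemma 4.2.** *There is $c_0=c_0(s,M)>0$ with the following property. If two models in $\mathcal M$ satisfy $\|\Sigma_u-a_u\Sigma_u'\|_{\max}\le c_0\beta\Delta$ for all $u$ and some $a_u>0$, then their graphs agree.*

It is therefore enough to estimate each $\Sigma_u$ entrywise and up to scale. We work in one regime and drop the index $u$. Let $\mathcal S$ be the set of symmetric matrices with spectrum in $[1/M,M]$ whose inverses have at most $q$ nonzero entries per row.

**Proposition 4.3.** *If $N_{\rm eff}\ge C\log d$, one can construct from $S$ a set $\mathcal C(S)\subseteq\mathcal S$ such that:*

*(i) if the true matrix lies in $\mathcal S$, it lies in $\mathcal C(S)$ with probability at least $1-d^{-10}$;*

*(ii) any $\Sigma,\Sigma'\in\mathcal C(S)$ satisfy $\|\Sigma-a\Sigma'\|_{\max}\le C\sqrt{\log d/N_{\rm eff}}$ for some $a>0$.*

*Proof.* Almost surely $S$ has rank $\ell=\min(N,d)$. We use a deterministic level $m$, chosen in Appendix C. Either $0<m\le\ell/(2d)$, or $N>d$ and $m\ge2$. Put $\kappa=|m(1-m)|$, so that $m^2\le2\kappa$.

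For a candidate $\Sigma\in\mathcal S$, let $w_1,\dots,w_d$ be the eigenvalues of $\Sigma^{-1}S$. By monotonicity, there is a unique $z<\min_iw_i$ with
$$\frac1d\sum_{i=1}^d\frac{w_i}{w_i-z}=m. \tag{4}$$
It is negative when $m<1$ and positive when $m>1$. Define the symmetric matrices
$$\Gamma=S(S-z\Sigma)^{-1}\Sigma,\qquad R=\Gamma-m\Sigma .$$
For a small constant $\varepsilon$ and a large constant $C_2$, include $\Sigma$ in $\mathcal C(S)$ when
$$\|R\|_{\max}\le C_2\kappa\sqrt{\log d/N_{\rm eff}},\qquad \max_i\|Re_i\|^2\le\varepsilon\kappa. \tag{5}$$
Appendix C proves (i) for each fixed $\varepsilon$. We prove (ii) here.

Let $\Sigma,\Sigma'$ be accepted, with parameters $z,z'$. The ordered eigenvalues of $\Sigma^{-1}S$ and $\Sigma'^{-1}S$ agree within a factor $M^2$. Each nonzero term of (4) is strictly monotone in $z/w_i$, so $a=z'/z$ lies in $[M^{-2},M^2]$. Multiply $\Sigma',\Gamma',R'$ by $a$. Both candidates now use the same $z$, and (5) still holds up to factors depending on $M$.

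Put $H=\Sigma'^{-1}-\Sigma^{-1}$. For invertible $S$ we have $\Gamma^{-1}=\Sigma^{-1}-zS^{-1}$, and hence $\Gamma-\Gamma'=\Gamma H\Gamma'$. This identity extends to singular $S$ by continuity. Since $\Sigma H\Sigma'=\Sigma-\Sigma'$, expanding it gives
$$m(1-m)(\Sigma-\Sigma')=R'-R+m\Sigma HR'+mRH\Sigma'+RHR'.$$
Let $x=\|\Sigma-\Sigma'\|_{\max}$. By (2), $\|H\|\le Cx$. By the second condition in (5) and $m^2\le2\kappa$, every entry of the last three terms is at most $C\sqrt\varepsilon\,\kappa x$ in absolute value. Therefore
$$x\le CC_2\sqrt{\log d/N_{\rm eff}}+C\sqrt\varepsilon\,x .$$
Choose $\varepsilon$ so that $C\sqrt\varepsilon\le\frac12$. ∎

### 4.2 Information-Theoretic Limits for Second-Order Methods

The lower bound needs a finite-sample comparison between laws of the statistic $S$. Appendix D proves the following.

**Lemma 4.4.** *Let $\Sigma,\Sigma'\succ0$, and suppose $\Sigma^{-1}\Sigma'$ has eigenvalues $\lambda,1/\lambda,1,\dots,1$ with $t^2:=\lambda+1/\lambda-2\le1$. Put $h=Ct^2N_{\rm eff}$. If $h\le d$, then every Borel set $A$ satisfies*
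$$P_\Sigma(S\in A)\le\tfrac1{15}+e^h\sqrt{P_{\Sigma'}(S\in A)}. \tag{6}$$
*For $0<\nu<2$, the same statement holds with $h=C_\nu t^2d$, whatever the value of $N$. For every $\nu>0$, it holds for events of the full sample with $h=50t^2N$.*

We can now state the main result.

**Theorem 4.5.** *Let $n=\log d/(\beta^2\Delta^2)$.*

*(a) If $N_{\rm eff}\ge Cn$, a covariance-based estimator recovers $G$ with probability at least $1-d^{-2}$ throughout $\mathcal M$.*

*(b) If $N_{\rm eff}\le cn$, every covariance-based estimator has success probability below $2/3$ for some model in $\mathcal M$.*

*(c) Consequently, with $x=\max(1,n/d)$,*
$$N_{\rm cov}\asymp n\cdot\begin{cases}\min\Big\{1+\dfrac3{\nu-4},\ \log(ex)\Big\},&\text{uniformly in }4\le\nu\le\infty,\\[3mm] x^{(4-\nu)/(2\nu-4)},&\text{for each fixed }2<\nu<4,\end{cases}$$
*where $3/0=\infty$.*

*(d) If $0<\nu<2$ and $n\ge C_\nu d$, then $N_{\rm cov}=\infty$.*

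*(e) For estimators that see the full sample, the minimax sample size is $\asymp n$, uniformly in $0<\nu\le\infty$.*

Part (e) uses the familiar cancellation of the radial variable. We include it to show that the factor in (c) is the price of retaining only sample covariances.

For comparison with Rathod et al., take $d\ge16$ and $\beta\Delta=d^{-1/2}$, so that $n=d\log d$. Uniformly in $\nu\ge4$,
$$N_{\rm cov}\asymp d\log d\cdot\min\Big\{1+\frac3{\nu-4},\ \log\log d\Big\}.$$
Their order is thus necessary and sufficient for this class when $1/(\nu-4)=O(\log\log d)$. The divergence that their bound predicts as $\nu\downarrow4$ does not occur at fixed $d$.

*Proof.*

**Step 1: Upper bound.** Output the first graph, in a fixed enumeration, that has a model in $\mathcal M$ with $\Sigma_u'\in\mathcal C(S_u)$ for all $u$. Output the empty graph if there is none. Feasibility is a semialgebraic condition, so this rule is measurable.

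The true model is feasible with probability at least $1-Kd^{-10}\ge1-d^{-2}$. On that event, Proposition 4.3(ii) and Lemma 4.2 show that all feasible models have the true graph, provided $N_{\rm eff}\ge Cn$. This proves (a).

**Step 2: Packing construction.** Form $\lfloor d/2\rfloor$ disjoint pairs of nodes. Any remaining node is isolated with unit variance. Put $a=e^\Delta$. For a pair, labelled $(1,2)$, consider two mechanisms with coefficient $\beta$.

- *Forward, $1\to2$.* The variances are $(a,\,1-\beta^2)$ in regime 2 and $(1,\,1-\beta^2)$ elsewhere.
- *Reverse, $2\to1$.* The variances are $(a(1-\beta^2),\,1)$ in regime 2 and $(1-\beta^2,\,1)$ elsewhere.

Outside regime 2, both give the block $\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix}$. In regime 2 they give
$$\Sigma=\begin{pmatrix}a&\beta a\\\beta a&\beta^2a+1-\beta^2\end{pmatrix},\qquad\Sigma'=\begin{pmatrix}\beta^2+a(1-\beta^2)&\beta\\\beta&1\end{pmatrix}.$$
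All spectra lie in $[1/2,3]$, and both gaps equal $\Delta$. The two determinants equal $a(1-\beta^2)$, and
$$t^2=\operatorname{tr}(\Sigma^{-1}\Sigma')-2=\beta^2(a-1)^2/a\le2\beta^2\Delta^2 .$$
Let model $0$ orient every pair forward, and let model $l$ reverse pair $l$ only. These models belong to $\mathcal M$ and have distinct graphs $G_l$.

**Step 3: Testing.** Models $0$ and $l$ differ only in regime 2, where Lemma 4.4 applies if $h\le d$. By Jensen's inequality, (6) remains valid after adjoining the other regimes and any randomization.

Suppose $\hat G$ succeeds with probability at least $2/3$ in all these models. Then $P_0(\hat G=G_l)\ge0.36\,e^{-2h}$ for each $l\ge1$. These probabilities sum to at most $1/3$, so
$$2h\ge\log\big(1.08\lfloor d/2\rfloor\big)\ge(\log d)/15 .$$
If $N_{\rm eff}\le cn$ with $c$ small, then $h<(\log d)/30$, a contradiction. This proves (b). The other two values of $h$ in Lemma 4.4 give (d) and the lower bound in (e).

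**Step 4: Sample complexity.** Let $N^\circ$ solve $N^\circ=n\psi(N^\circ/d)$. By (3), multiplying $N$ by $\lambda\ge1$ multiplies $N_{\rm eff}$ by at least $\lambda/\psi(\lambda)$, which tends to infinity uniformly. Hence (a) and (b) give $N_{\rm cov}\asymp N^\circ$.

If $n\le d$, then $N^\circ=n$. Otherwise $w=N^\circ/d$ satisfies $w=x\psi(w)$. For $\nu\ge4$, integration gives $\psi(w)\asymp\min\{\nu/(\nu-4),\log(ew)\}$, and so $\log(ew)\asymp\log(ex)$. For fixed $2<\nu<4$, we have $\psi(w)\asymp w^p$, and so $w/x\asymp x^{p/(1-p)}$. This proves (c).

**Step 5: The full sample.** For a fixed vector $b\ne0$,
$$\log|b^\top X|-\log|X_1|=\tfrac12\log\frac{b^\top\Sigma b}{\Sigma_{11}}+\log|\zeta|-\log|\zeta'|,$$
where $\zeta,\zeta'$ are standard normal, possibly dependent. The last difference is centred, and its subexponential norm is bounded by an absolute constant.

Average over the sample for $b=e_i$ and $b=e_i+e_j$. When $N\ge C\log d$, Bernstein's inequality and polarization estimate every $\Sigma_u/(\Sigma_u)_{11}$ entrywise within $C\sqrt{\log d/N}$, with probability at least $1-d^{-2}$. Select a model in $\mathcal M$ that fits within this tolerance. By Lemma 4.2, its graph is correct when $N\ge Cn$. ∎

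## 5 Conclusion

The heterogeneity needed to identify a linear DAG is determined by its transitive reduction. The cost of heavy tails for covariance-based recovery is determined jointly by $\nu$ and by the ratio of the Gaussian sample size to the dimension. This cost is finite for every $\nu>2$, and it is only a constant factor when that ratio is bounded.

## 6 Limitations and Future Work

The constants in the upper bound depend on the maximum degree and the conditioning, and we have not optimized this dependence. The lower bounds also apply without a degree restriction, but we do not claim that they are sharp there. Our estimator knows $\nu$ and the class parameters and searches over models, so an efficient adaptive version remains open. We do not treat $\nu=2$, nonlinear mechanisms, or serially dependent observations.

## References

- Chandrasekaran, V., Sanghavi, S., Parrilo, P., Willsky, A. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*
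- Choo, D., Shiragur, K., Bhattacharyya, A. (2022). Verification and search algorithms for causal DAGs. *NeurIPS.*
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- Gamella, J., Taeb, A., Heinze-Deml, C., Bühlmann, P. (2022). Characterization and greedy learning of Gaussian structural causal models under unknown interventions. arXiv:2211.14897.
- Gao, M., Tai, W. M., Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.
- Ghoshal, A., Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS.*
- Herz, C. (1955). Bessel functions of matrix argument. *Ann. Math.*
- Khatri, C. G. (1966). On certain distribution problems based on positive definite quadratic functions in normal vectors. *Ann. Math. Statist.*
- Lau, L. C., Ramachandran, A. (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.
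- Milunovich, G. (2026). Identification through heteroskedasticity in one lemma. arXiv:2610.41361.
- Montagna, F. (2025). On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583.
- Muirhead, R. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*
- Rathod, A., Belsare, S., Nautiyal, S. K., Laad, D., Kumaraguru, P. (2026). Sample complexity of causal identification with temporal heterogeneity. arXiv:2602.06899.
- Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.*
- Rothenhäusler, D., Heinze, C., Peters, J., Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS.*
- Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*
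- Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control.*
- Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*
- Zou, J., Li, W., Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

## Appendix A. Proofs of Identifiability and Stability

Take two models, marking the second by primes. Let $U\ne\emptyset$ be *ancestral* in both graphs, meaning that it contains the parents of its members. Each model restricts to a model on $U$. Restrict all matrices to $U$, and let $\Theta_u$ be the inverse of the restricted $\Sigma_u$.

Let $v$ be a sink of $G'[U]$. By (1),
$$\frac{\Theta_u'e_v}{(\Theta_u')_{vv}}=L'e_v,\qquad\frac{\Theta_ue_v}{(\Theta_u)_{vv}}=Lx_u,\qquad x_u:=\frac{D_u^{-1}L^\top e_v}{(\Theta_u)_{vv}}. \tag{7}$$
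For $j\ne v$,
$$(x_u)_j/(x_u)_v=-B_{vj}\,\sigma^2_{v,u}/\sigma^2_{j,u}. \tag{8}$$
If $v$ has children in $G[U]$, let $j$ be the first of them in a topological order. Then $v\to j$ is a Hasse edge of $G$, because any other path would lie in $U$ and pass through an earlier child.

**Proof of Theorem 4.1.** Suppose all Hasse edges have positive gaps and $\Sigma_u=\Sigma_u'$ for all $u$. By (7), $x_u$ does not depend on $u$. By (8) and the preceding observation, $v$ has no child in $G[U]$. Thus $x_u=e_v$ and $Le_v=L'e_v$. The set $U\setminus\{v\}$ is again ancestral in both graphs. Induction from $U=[d]$ gives $B=B'$.

Conversely, let $i\to j$ be a Hasse edge with $\Delta_{ij}=0$, and put $b=B_{ij}$. The set $P$ of proper ancestors of $j$ other than $i$ contains no descendant of $i$. Hence some topological order begins with $P,i,j$. Define
$$\epsilon_j'=b\epsilon_i+\epsilon_j,\qquad\epsilon_i'=\epsilon_i-b'\epsilon_j',\qquad b'=\frac{b\sigma_{i,u}^2}{b^2\sigma_{i,u}^2+\sigma_{j,u}^2}.$$
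The coefficient $b'$ is nonzero and does not depend on $u$. The new noise vector has a diagonal scale matrix in every regime. Both $X_j-\epsilon_j'$ and $X_i-b'X_j-\epsilon_i'$ are linear functions of $X_P$, with coefficients independent of $u$. Keeping the other equations gives an acyclic model with the same distributions and the edge $j\to i$. This proves (a).

For (b), two unshifted nodes have gap zero, while a pair containing a shifted node has a positive gap for generic shifts. Apply (a) and split a minimum cover into sets of size at most $r$. Any pair of nodes is a Hasse edge of some DAG, so a schedule works for all DAGs exactly when it omits at most one node. ∎

**Proof of Lemma 4.2.** Put $\eta=c_0\beta\Delta$. For small $c_0$, comparing diagonal entries gives $a_u\asymp1$. Absorb $a_u$ into $D_u'$. By (2), $\|\Theta_u-\Theta_u'\|\le C\eta$ for every common ancestral set $U$.

Each $\sigma_{j,u}^2$ is a Schur complement in a principal submatrix of $\Sigma_u$, so it lies in $[1/M,M]$. Then (1) gives $\|L^{-1}\|\le M$, and (7) yields
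$$\|x_u-L^{-1}L'e_v\|\le C\eta,\qquad\|x_u\|\le C,\qquad(x_u)_v\ge M^{-2}.$$
The ratios (8) therefore vary by at most $C\eta$ across regimes. On a Hasse edge they vary by at least $\beta\Delta/M^2$. For small $c_0$, it follows that $v$ is a sink of $G[U]$.

Now (7) gives $\|Le_v-L'e_v\|\le C\eta<\beta$, so $v$ has the same parents in both graphs. Remove $v$ and repeat. Every step starts from submatrices of the original matrices, so the constants do not grow. ∎

## Appendix B. Concentration and Order Statistics

We use two standard inequalities.

**(G1)** For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $s_{\min}\ge\sqrt a-\sqrt b-x$ and $s_{\max}\le\sqrt a+\sqrt b+x$ on its singular values fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). In particular, if $a\ge16b$, then $s_{\min}^2\ge a/4$ except with probability $e^{-a/32}$.

**(G2)** For symmetric $E$ and standard Gaussian $Z$, we have $|Z^\top EZ-\operatorname{tr}E|\le C(\|E\|_F\sqrt x+\|E\|x)$ except with probability $2e^{-x}$ (Rudelson and Vershynin, 2013).

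For $\zeta$ uniform on the unit sphere of $\mathbb R^d$, it follows that
$$\big|\zeta^\top E\zeta-\operatorname{tr}E/d\big|\le C\big(\|E\|_F\sqrt{\log d}+\|E\|\log d\big)/d \tag{9}$$
except with probability $d^{-20}$. Indeed, we may take $E$ traceless and write $Z=\|Z\|\zeta$ with independent factors. Since $\mathbb E\|Z\|^{2j}\ge d^j$ for $j\ge1$, the absolute moments of $\zeta^\top E\zeta$ are at most those of $Z^\top EZ/d$.

Write $y_1\ge\dots\ge y_N$ for the ordered radial variables of a sample. The corresponding Gaussian vectors $Z_i$ remain independent of them. Put $\alpha=\min(\nu/2,3)$.

**Lemma B.1.** *For every $\nu>0$:*

*(a) For $0<\gamma\le\frac12$ and an integer $k\ge0$, we have $y_i^\alpha\le e^4N/(\gamma i)$ for all $i>k$, except with probability $2\gamma^{k+1}$.*

*(b) At least $N/4$ of the $y_i$ are at least $1$, except with probability $e^{-N/8}$.*

*(c) If $\nu\le6$, then $y_i^\alpha\ge N/(200i)$ for all $i\le N/200$, except with probability $0.01$.*

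*Proof.* For $y\ge1$, Chernoff's bound gives $P(Y>y)\le(e^{1-1/y}/y)^{\nu/2}\le e^3y^{-\alpha}$. Hence $P(y_i^\alpha>x)\le\binom Ni(e^3/x)^i\le(e^4N/(ix))^i$. Summing over $i>k$ proves (a).

The median of a gamma law is below its mean, so $P(Y\ge1)\ge\frac12$. Hoeffding's inequality proves (b).

For $\nu\le6$ and $x\ge1$, integrating the gamma density gives
$$P(Y^\alpha\ge x)\ge\frac{e^{-\alpha}\alpha^\alpha}{\Gamma(\alpha+1)\,x}\ge\frac1{5x}.$$
The number of observations with $Y^\alpha\ge N/(200i)$ thus has mean at least $40i$. It is below $i$ with probability at most $e^{-5i}$. Summing proves (c). ∎

For $\nu\ge\nu_0$, put $\alpha_0=\min(\nu_0/2,3)>1$, so that $\alpha\ge\alpha_0$. Comparison with integrals gives, for $N\ge d$,
$$\sum_{i\le N}(N/i)^{1/\alpha}\le CN,\qquad d(N/d)^{2/\alpha}+\sum_{d<i\le N}(N/i)^{2/\alpha}\le CN\psi(N/d). \tag{10}$$

## Appendix C. Proof of Proposition 4.3(i)

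Given $\varepsilon$, we choose constants in this order: a small $\delta\le\frac16$, a large $C_1\ge240$, a small $\theta\le\frac1{256}$, and finally $C_2$ and the constant in the hypothesis. Unsubscripted constants below do not depend on these choices.

For the true $\Sigma$, put
$$W=\Sigma^{-1/2}S\Sigma^{-1/2}=\sum_iy_iZ_iZ_i^\top,\qquad\Xi=W(W-zI)^{-1}-mI .$$
Then $R=\Sigma^{1/2}\Xi\Sigma^{1/2}$. The eigenvalues of $\Xi$ are $f_i-m$, where $f_i=w_i/(w_i-z)$, and $\operatorname{tr}\Xi=0$ by (4).

The law of $\Xi$ is invariant under orthogonal conjugation. Condition on its spectrum and apply (9) to $\Xi$ and $\Xi^2$, in the directions $\Sigma^{1/2}e_i$ and $\Sigma^{1/2}(e_i+e_j)$. Except with probability $d^{-15}$,
$$\begin{aligned}\|R\|_{\max}&\le C\big(\|\Xi\|_F\sqrt{\log d}+\|\Xi\|\log d\big)/d,\\ \max_i\|Re_i\|^2&\le C\min\Big\{\|\Xi\|^2,\ \big(\|\Xi\|_F^2+\|\Xi\|^2\log d\big)/d\Big\}.\end{aligned} \tag{11}$$
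Each case below uses at most four further events, each failing with probability at most $2d^{-30}$. The total failure probability is thus below $d^{-10}$.

**Case 1: $N>C_1d$.** Let $k=\lfloor\delta d\rfloor$, $\mu=\sum_{i>k}y_i$ and $V_2=\sum_{i>k}y_i^2$. Lemma B.1(a) with $\gamma=e^{-30/\delta}$, Lemma B.1(b) and (10) give
$$\mu\ge N/8,\qquad V_2+dy_{k+1}^2\le C_\delta N\psi(N/d).$$
Apply (G2), with $x$ a large multiple of $d$, at each point of a $\frac14$-net of the sphere of size at most $9^d$. This gives
$$\Big\|\sum_{i>k}y_iZ_iZ_i^\top-\mu I\Big\|\le C\big(\sqrt{dV_2}+dy_{k+1}\big)\le\rho\mu,\qquad\rho:=C_\delta'\sqrt{d/N_{\rm eff}} .$$
Set $m=\delta/\rho$. Since $x/\psi(x)\to\infty$ uniformly, we can choose $C_1$ so that $m\ge2$.

The omitted terms form a positive semidefinite matrix of rank at most $k$. By Weyl's inequalities, the $d-k$ smallest eigenvalues of $W$ lie in $[\mu(1-\rho),\mu(1+\rho)]$. Let $f_+$ and $f_-$ be the largest and smallest of the corresponding $f_i$. The other $f_i$ lie in $[1,f_-]$. From $0<z<\min_iw_i$ and (4),
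$$\frac1{f_-}-\frac1{f_+}\le2\rho=\frac{2\delta}m,\qquad(1-\delta)f_-\le m\le f_+ .$$
Hence $m/(1+2\delta)\le f_-\le f_+\le m/(1-3\delta)$. So $d-k$ eigenvalues of $\Xi$ have absolute value at most $6\delta m$, and
$$\|\Xi\|\le m,\qquad\|\Xi\|_F^2\le7\delta m^2d .$$

If $d<1/\delta$, then $k=0$ and $\|\Xi\|\le6\delta m$. Otherwise $\log d/d\le\sqrt\delta$. In both situations, (11) gives $\max_i\|Re_i\|^2\le C\sqrt\delta\,m^2\le\varepsilon\kappa$ for small $\delta$. It also gives
$$\|R\|_{\max}\le Cm\sqrt{\log d/d}=\frac{CC_\delta'}{\delta}\,m^2\sqrt{\log d/N_{\rm eff}} .$$
Thus (5) holds for large $C_2$.

**Case 2: $N\le C_1d$.** Recall that $\ell=\min(N,d)\ge N/C_1$, and put $b=\max(N,d)$. Set $m=\theta\ell/d$ and $k=\lfloor\delta\theta\ell\rfloor$. Since $N\ge N_{\rm eff}$, the hypothesis with a large enough constant ensures $\delta\theta\ell\ge30\log d$.

We first bound $|z|$ from below. By Lemma B.1(b), $W$ dominates the Gram matrix of a standard Gaussian $\lceil N/4\rceil\times d$ matrix. That matrix has a submatrix with one side $j=\lfloor\ell/64\rfloor\ge\ell/128$ and the other at least $b/4$. By (G1), $W$ has $j$ eigenvalues of size at least $b/16$. Equation (4) gives
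$$\theta\ell\ge\frac{jb}{b+16|z|},\qquad\text{so}\qquad|z|\ge\frac b{4096\,\theta}.$$

Next, Lemma B.1(a) with $\gamma=1/e$ gives $y_{k+1}\le(e^5C_1/(\delta\theta))^{1/\alpha_0}$. By (G1) and Weyl's inequalities, all but $k$ eigenvalues of $W$ are at most $9by_{k+1}$. The corresponding $f_i$ are at most $C\theta y_{k+1}$. Because $\alpha_0>1$, we can choose $\theta$ so that this is at most $\delta$.

All $f_i$ lie in $[0,1]$, and they sum to $md$. Therefore
$$\|\Xi\|\le1,\qquad\|\Xi\|_F^2\le\sum_if_i^2\le\delta md+k\le2\delta md .$$
Since $\log d\le\delta md$, (11) gives
$$\max_i\|Re_i\|^2\le C\delta m,\qquad\|R\|_{\max}\le Cm\sqrt{\log d/(\theta\ell)} .$$
Here $m\le2\kappa$ and $\ell\ge N_{\rm eff}/C_1$, so (5) holds for small $\delta$ and large $C_2$. ∎

## Appendix D. Proof of Lemma 4.4

**Step 1: Reduction to a shear.** Take $t\ge0$ and let $g_t=I+te_2e_1^\top$. The matrix $g_t^{-1}g_t^{-\top}$ has eigenvalues $\lambda,1/\lambda,1,\dots,1$. After a linear change of variables, we may assume $\Sigma=I$ and $\Sigma'=g_t^{-1}g_t^{-\top}$.

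We will construct probability densities $f,f_t,f_{-t}$ on a common space, with $S$ having its $\Sigma$-law under $f$ and its $\Sigma'$-law under $f_t$. They will satisfy
$$f\le e^h\sqrt{f_tf_{-t}}\quad\text{outside a set of }f\text{-probability at most }1/15. \tag{12}$$
Integrating over $\{S\in A\}$ and applying Cauchy–Schwarz then gives (6).

For the full sample, keep the law of the radii and replace each Gaussian density $\varphi(Z_i)$ by $\varphi(g_{\pm t}Z_i)$. Then $\log(f_tf_{-t}/f^2)=-t^2\sum_iZ_{i1}^2$. Markov's inequality gives (12) with $h=50t^2N$.

Put $k=200d$. The full-sample bound also proves the other assertions when $\nu>6$ or $N<400k$. Assume from now on that $\nu\le6$ and $N\ge400k$.

**Step 2: Blocks of radii.** Let $J\ge1$ be maximal with $2^Jk\le N/200$. For $1\le j\le J$, block $j$ consists of the ranks $2^{j-1}k<i\le2^jk$ and has size $m_j=2^{j-1}k$. Define
$$b_j=\Big(\frac N{200\cdot2^jk}\Big)^{1/\alpha},\qquad V=\sum_jm_jb_j^2,\qquad\pi_j=\frac{m_jb_j^2}V,$$
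$$\mu=\sum_{i>k}y_i,\qquad V_2=\sum_{i>k}y_i^2,\qquad\Lambda=\frac{\mu^2+2dV_2}V .$$
Except with probability $0.02$, the conclusions of Lemma B.1(a) with $\gamma=\frac12$ and Lemma B.1(c) both hold. Call such radii *regular*. For regular radii, $y_i\ge b_j$ in block $j$, so $V_2\ge V$ and $\Lambda\ge2d$.

Suppose $\nu\ge\nu_0$. Then $m_jb_j^2\asymp N(N/2^jk)^p$. The numbers $N/2^jk$ form a dyadic progression from a value in $[200,400)$ to $N/(400d)$. Hence $V\ge cN\psi(N/d)$. For regular radii, (10) now gives
$$\Lambda\le C(N_{\rm eff}+d)\le CN_{\rm eff}.$$

Suppose instead that $\nu<2$, so $\alpha<1$. Summing the bounds in Lemma B.1(a) gives $\mu\le C_\nu d(N/d)^{1/\alpha}$ and $V_2\le C_\nu d(N/d)^{2/\alpha}$. The first block gives $V\ge c_\nu d(N/d)^{2/\alpha}$. Thus $\Lambda\le C_\nu d$.

In either case, we may choose the constant in $h$ so that $h\ge10^5t^2\Lambda$ for all regular radii.

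**Step 3: Conditional Wishart laws.** Let $\mathsf X_j$ be the $m_j\times d$ matrix with rows $\sqrt{y_i}Z_i^\top$ for $i$ in block $j$. Write its polar decomposition as $\mathsf X_j=U_jW_j^{1/2}$, with $W_j=\mathsf X_j^\top\mathsf X_j$.

In these coordinates, Lebesgue measure is proportional to $(\det W_j)^{a_j}\,dW_j\,dU_j$, where $a_j=(m_j-d-1)/2$ and $dU_j$ is the invariant measure on orthonormal frames (Herz, 1955). Given the radii and $U_j$, the density of $W_j$ on the positive definite cone is therefore proportional to
$$(\det W_j)^{a_j}e^{-\operatorname{tr}(Q_jW_j)/2},\qquad Q_j=U_j^\top\operatorname{diag}(y_i^{-1})\,U_j .$$
This is the Wishart law with $m_j$ degrees of freedom and scale $Q_j^{-1}$. Under it, $(Q_j)_{22}/(W_j^{-1})_{22}\sim\chi^2_{m_j-d+1}$ (Muirhead, 1982, §3.2). Consequently
$$\xi_j=a_j(W_j^{-1})_{22}-\tfrac12(Q_j)_{22}$$
has conditional mean zero and variance $(Q_j)_{22}^2/(2(m_j-d-3))$.

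For regular radii, $Q_j\preceq I/b_j$, so this variance is at most $1/(m_jb_j^2)$. The blocks are conditionally independent. Hence $\xi=\sum_j\pi_j\xi_j$ has conditional second moment at most $1/V$.

**Step 4: Distributing the shear.** Condition on the radii, the frames $U_j$, and the vectors $Z_i$ with $i>2^Jk$. Let $f$ be the conditional density of $(Z_1,\dots,Z_k,W_1,\dots,W_J)$, extended by zero to all symmetric matrices. Put $W=\sum_{i>k}y_iZ_iZ_i^\top$, which equals $\sum_jW_j$ plus a fixed matrix. Let
$$E_t=g_tWg_t^\top-W=t\,(e_2e_1^\top W+We_1e_2^\top)+t^2W_{11}e_2e_2^\top .$$
Define the affine map
$$\Phi_t:\quad Z_i\mapsto g_tZ_i\quad(i\le k),\qquad W_j\mapsto W_j+\pi_jE_t\quad(j\le J).$$
It fixes each $W_j-\pi_jW$ and sends $W$ to $g_tWg_t^\top$. Since $\det g_t=1$, it is a volume-preserving bijection. It also sends $S$ to $g_tSg_t^\top$.

Thus $f_{\pm t}=f\circ\Phi_{\pm t}$ are probability densities. Give the conditioning variables their original law. Under $f_t$, the matrix $g_tSg_t^\top$ then has the original law of $S$, so $S$ has its $\Sigma'$-law.

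**Step 5: The likelihood ratio.** Given regular radii, each of the following four events fails with probability at most $0.01$:
$$\sum_{i\le k}Z_{i1}^2\le100k,\qquad\|We_1\|^2\le100\Lambda V,\qquad|\xi|\le\frac{10}{\sqrt V},\qquad W_j\succeq\frac{m_jb_j}4I\ \text{ for all }j .$$
The first three follow from Markov's inequality, Step 3, and $\mathbb E\|We_1\|^2=\mu^2+(d+1)V_2$. The last follows from (G1), because $\sum_je^{-m_j/32}<0.01$. Including irregular radii, the total failure probability is at most $0.06<1/15$.

On the remaining event, $\|E_{\pm t}\|_F\le3t\|We_1\|\le30t\sqrt{\Lambda V}$. The matrices $A_j^\pm=\pi_jW_j^{-1/2}E_{\pm t}W_j^{-1/2}$ therefore satisfy
$$\sum_jm_j\|A_j^\pm\|_F^2\le\frac{16\|E_{\pm t}\|_F^2}V\le14400\,t^2\Lambda\le h\le d .$$
Since $m_j\ge200d$, we have $\|A_j^\pm\|\le\frac12$. The shifted matrices are thus positive definite, and $\log\det(I+A_j^\pm)\ge\operatorname{tr}A_j^\pm-\|A_j^\pm\|_F^2$.

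Finally, $E_t+E_{-t}=2t^2W_{11}e_2e_2^\top$, so the terms of first order in $t$ cancel:
$$\begin{aligned}\log\frac{f_tf_{-t}}{f^2}&\ge-t^2\sum_{i\le k}Z_{i1}^2+2t^2W_{11}\xi-\sum_ja_j\big(\|A_j^+\|_F^2+\|A_j^-\|_F^2\big)\\&\ge-t^2\big(100k+200\sqrt\Lambda+14400\Lambda\big)\ \ge\ -2h .\end{aligned}$$
The last inequality uses $k=200d\le100\Lambda$. This proves (12) and the lemma. ∎
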